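# Extended and Fully Justified Representation with Additive Utilities Are $\mathbf{FP}^{\mathbf{NP}}$-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** In participatory budgeting with additive utilities, the Greedy Cohesive Rule achieves fully justified representation (FJR) by solving a sequence of NP-hard problems, each depending on the earlier answers. We ask whether a rule satisfying FJR, or only extended justified representation (EJR), can make do with less. First, we show that finding an FJR committee is $\mathbf{FP}^{\mathbf{NP}}$-complete, both for utilities in $\{0,2,5\}$ and for two voters with utilities written in binary. Second, we show that finding an EJR committee is $\mathbf{FP}^{\mathbf{NP}}$-complete for polynomially bounded utilities. Third, under the Exponential Time Hypothesis, the known pseudo-polynomial FJR algorithm for a constant number of voters has the optimal exponent up to a constant factor. Lastly, for polynomially bounded utilities and rational $\alpha\in(5/6,1)$, the languages that reduce to $\alpha$-approximate FJR are exactly those decidable in polynomial time with $O(\log^2)$ NP queries.

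**Keywords:** Participatory Budgeting · Multi-Winner Voting · Justified Representation · Computational Complexity

## 1 Introduction

Justified representation axioms require that a group of voters who agree on how to spend their share of a budget be served accordingly. Aziz et al. [2] introduced EJR for approval ballots. Peters et al. [11] extended it to additive utilities, defined the stronger axiom FJR, and proved that their *Greedy Cohesive Rule (GCR)* satisfies both. GCR finds the coalition with the highest demand, grants that demand, removes the coalition, and repeats. Every round is NP-hard, and its input depends on the previous rounds.

Some of this effort is unavoidable. Baharav, de Raaij, and Totschnig [4] proved that finding an FJR committee is NP-hard, both for two voters and for constant utilities; their construction for the latter uses the values $0$, $2$, and $5$. Boehmer et al. [5] proved NP-hardness for EJR, with only two distinct positive utilities per election. On the other hand, FJR up to one project, and hence exact FJR for approval utilities, can be achieved in polynomial time (see Neoh and Teh [10] and the references there).

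The hardness proofs extract the answer to one NP question from a proportional committee, whereas GCR answers a long chain of them. There is reason to hope that the chain is unnecessary. A proportional outcome always exists, any such outcome will do, and with small utilities a demand has only logarithmically many bits.

> **Question 1.** Is every voting rule that satisfies FJR, or even EJR, as hard to compute as GCR?

Baharav et al. also implement GCR for any fixed number $n$ of voters in time $u_{\max}^{n}$ times a polynomial, where $u_{\max}$ is the largest utility. For EJR in committee elections, their running time depends only on $\log u_{\max}$.

> **Question 2.** Must the exponent of $u_{\max}$ grow linearly with $n$ for every rule satisfying FJR?

Finally, in approval-based committee elections, EJR can be obtained by maximizing a single low-precision score, that of Proportional Approval Voting (PAV). The obvious extensions of PAV to additive utilities fail [4]. NP-hardness does not exclude a less obvious one, since maximizing such a score can itself be NP-hard.

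> **Question 3.** Can EJR or FJR with additive utilities be guaranteed by maximizing an efficiently computable score with few bits?

### 1.1 Contributions

We answer **Question 1** positively. Finding an FJR or EJR committee is complete for $\mathbf{FP}^{\mathbf{NP}}$, the class of functions computable in polynomial time with an NP oracle, under each of the restrictions in Theorems 1, 3, and 4 (see Table 1). Consequently, the GCR outcome of an arbitrary participatory budgeting instance can be read off from *any* FJR committee of a single election with utilities in $\{0,2,5\}$. It can also be read off from any EJR committee of a single election with polynomial utilities, so the stronger axiom reduces to the weaker one.

**Table 1.** Results for committee elections.

| Axiom | Restriction | Earlier work | This paper |
|---|---|---|---|
| FJR | two voters, binary-encoded utilities | NP-hard [4] | $\mathbf{FP}^{\mathbf{NP}}$-complete (Thm. 1) |
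| FJR | fixed $n\ge2$ | time $u_{\max}^{n}\cdot\mathrm{poly}$ [4] | exponent $\Omega(n)$ under ETH (Thm. 2) |
| FJR | utilities in $\{0,2,5\}$ | NP-hard [4] | $\mathbf{FP}^{\mathbf{NP}}$-complete (Thm. 3) |
| EJR | polynomial utilities | NP-hard for additive utilities [5] | $\mathbf{FP}^{\mathbf{NP}}$-complete (Thm. 4) |
| $\alpha$-FJR | polynomial utilities, rational $\alpha\in(5/6,1)$ | | captures $\mathbf{P}^{\mathbf{NP}[\log^2]}$ (Thm. 5) |

In Section 3 we also answer **Question 2** positively, assuming the Exponential Time Hypothesis (ETH). In Section 6 we answer **Question 3**. Neither axiom has a score with polylogarithmically many bits unless $\mathbf{P}^{\mathbf{NP}}=\mathbf{P}^{\mathbf{NP}[\mathrm{polylog}]}$. In contrast, for polynomial utilities, every constant-factor relaxation of FJR has a score with $O(\log^2)$ bits.

Related work studies the complexity of deciding whether a fair outcome *exists*, for instance for strong and average justified representation [1], and for maximin shares, where this is $\mathbf{P}^{\mathbf{NP}}$-complete [7]. Our problems always have a solution, so our reductions must control every solution.

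## 2 Preliminaries

We use the model of [4, 11] and write $[x]=\{1,\dots,x\}$.

### 2.1 Participatory Budgeting

A *participatory budgeting (PB) instance* $\mathcal E$ has a set $N$ of $n$ voters, a set $C$ of $m$ alternatives with positive integer costs, and a budget $B$. Voter $i$ has utilities $u_i\colon C\to\mathbb N$, extended additively to sets. An outcome $W\subseteq C$ is *feasible* if $\mathrm{cost}(W)\le B$. In a *committee election* all costs are $1$, the budget is denoted by $k$, and feasible outcomes are called *committees*. Numbers are written in binary, except that *polynomial utilities* are written in unary.

### 2.2 Justified Representation

A nonempty coalition $S\subseteq N$ can *afford* $T\subseteq C$ if $\mathrm{cost}(T)\le |S|B/n$.

**Definition 1.** Let $0<\alpha\le 1$. A feasible outcome $W$ satisfies

- **EJR** if $\max_{i\in S}u_i(W)\ge\sum_{c\in T}\min_{i\in S}u_i(c)$,
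- **$\alpha$-FJR** if $\max_{i\in S}u_i(W)\ge\alpha\cdot\min_{i\in S}u_i(T)$,

whenever $S$ can afford $T$. **FJR** is $1$-FJR.

GCR starts with all voters active. Among the coalitions $S$ of active voters and the sets $T$ they can afford, it picks a pair maximizing $\min_{i\in S}u_i(T)$, elects $T$, and deactivates $S$. It stops when no pair has a positive value. We break ties lexicographically.

**Proposition 1 ([11]; see also [4]).** *FJR implies EJR, and GCR returns a feasible outcome satisfying FJR.*

### 2.3 Adaptive NP Queries

A function $f$ *reduces* to a search problem if, in polynomial time, we can map $x$ to one instance and recover $f(x)$ from $x$ and any solution of that instance. We identify languages with their characteristic functions. A search problem is *$\mathbf{FP}^{\mathbf{NP}}$-complete* if some function in $\mathbf{FP}^{\mathbf{NP}}$ solves it and every function in $\mathbf{FP}^{\mathbf{NP}}$ reduces to it. The classes $\mathbf{P}^{\mathbf{NP}[\log^2]}$ and $\mathbf{P}^{\mathbf{NP}[\mathrm{polylog}]}$ contain the languages decidable in polynomial time with $O(\log^2|x|)$ and $\log^{O(1)}|x|$ NP queries, respectively.

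GCR is in $\mathbf{FP}^{\mathbf{NP}}$. In each of its at most $n$ rounds, binary search finds the maximum value, and further queries fix the pair $(S,T)$ bit by bit. Our completeness proofs therefore only need to establish hardness. They all start from the following problem.

> **GreedyIndependentSet:** Given are a graph $G=([p],E)$, its independence number $h\ge2$, a number $q\in[p]$, and a surjective *rank* function $\rho\colon[q]\to[D]$. Compute the set $A\subseteq[q]$ defined by induction on rank as follows: $j\in A$ if and only if some independent set of size $h$ contains $j$ and every $i\in A$ with $\rho(i)<\rho(j)$.

An instance is *linear* if $\rho(j)=j$ for all $j$.

**Lemma 1.** *Every function in $\mathbf{FP}^{\mathbf{NP}}$ reduces to linear instances of GreedyIndependentSet. Every language in $\mathbf{P}^{\mathbf{NP}[\log^2]}$ reduces to instances with $D=O(\log|x|)$.*

The proof adapts an argument of Krentel [9] and is given in Appendix A.

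## 3 Constant Number of Voters

**Theorem 1.** *Finding a committee satisfying FJR is $\mathbf{FP}^{\mathbf{NP}}$-complete for two voters with utilities written in binary.*

**Theorem 2.** *Assuming ETH, there is $\delta>0$ such that for no fixed $n\ge2$ can FJR committees for $n$ voters be found in time $u_{\max}^{\delta n}\cdot\mathrm{poly}(|\mathcal E|)$.*

Both theorems follow from one lemma, which extends the two-voter construction of Baharav et al. [4]. The demands of single voters enforce linear equations, and the demand of the whole electorate enforces optimality.

**Lemma 2.** *Consider the problem of maximizing $\sum_j w_jy_j$ over $y\in\{0,1\}^s$ subject to $\sum_j a_{rj}y_j=b_r$ for $r\in[d]$, with all data in $\mathbb N$, and suppose it is feasible. In polynomial time we can construct a committee election with $d+1$ voters in which every FJR committee yields an optimal solution. Its largest utility is polynomial in $d$, $s$, and the largest number in the data.*

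*Proof.* The voters are $0,\dots,d$, and $k=(d+1)s$. Let
$$V=1+\sum_r b_r+\sum_{r,j}a_{rj},\qquad K=1+\sum_j w_j,\qquad M=(d+1)K.$$
Each alternative distributes $V$ *points* among the voters and has a *bonus*.

- Each voter has $s$ *selfish* alternatives. Each gives her all $V$ points and has bonus $0$.
- For $j\in[s]$, *item* $j$ gives $a_{rj}$ points to each voter $r\in[d]$ and the rest to voter $0$. Its bonus is $w_j$.
- For $r\in[d]$, *threshold* $r$ gives $V-b_r$ points to voter $r$ and $b_r$ points to voter $0$. Its bonus is $K$.

A voter's utility for an alternative is $M$ times her points plus the bonus. All bonuses together sum to less than $M$.

Let $W$ satisfy FJR. Each voter can afford her selfish alternatives, so she has utility at least $MsV$, and hence at least $sV$ points. At most $kV$ points are distributed, so every voter has exactly $sV$ points and utility $MsV+\mathrm{bonus}(W)$.

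Let $y^*$ be optimal. Let $T$ consist of the items chosen by $y^*$, all thresholds, $s-1$ selfish alternatives of each voter $r\in[d]$, and $s-\sum_jy_j^*$ selfish alternatives of voter $0$. Then $|T|=k$. Each voter $r\in[d]$ gets $sV$ points from $T$, and therefore so does voter $0$. FJR for $(N,T)$ gives
$$\mathrm{bonus}(W)\ge dK+\sum_jw_jy_j^*.$$
Let $y$ indicate the items in $W$. Since $\sum_jw_j<K$, all thresholds are in $W$, and $\sum_jw_jy_j\ge\sum_jw_jy_j^*$. Counting the points of voter $r$ modulo $V$ gives $\sum_ja_{rj}y_j\equiv b_r$. Both sides lie in $[0,V)$, so they are equal. ∎

*Proof (Theorems 1 and 2).* Given a graph $G=([p],E)$, take a binary variable for each vertex and each edge, and require $y_v+y_{v'}+y_e=1$ for every edge $e=\{v,v'\}$. The solutions correspond to the independent sets.

Split these equations into $d$ groups of size at most $\lceil|E|/d\rceil$. In each group, multiply the equations by $1,4,4^2,\dots$ and add them up. Each original left-hand side is at most $3$, so the $d$ resulting equations are equivalent to the original system. Edge variables have weight $0$ throughout.

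For Theorem 1, take a linear instance of GreedyIndependentSet, $d=1$, and $w_v=2^p+2^{p-v}$. The optimum is the maximum independent set $I$ with the lexicographically largest characteristic vector. A maximum independent set containing $I\cap[j-1]$ must agree with $I$ on $[j-1]$, so some such set contains $j$ if and only if $I$ does. By induction, $A=I\cap[q]$. Lemmas 1 and 2 complete the proof.

For Theorem 2, we use that under ETH there is $\delta_0>0$ such that maximum independent sets cannot be found in time $O(2^{\delta_0(p+|E|)})$ [8]. Fix $n\ge2$, and take $d=n-1$ and $w_v=1$. The election of Lemma 2 has
$$u_{\max}\le MV+K\le 4^{|E|/(n-1)}\cdot\mathrm{poly}(p).$$
An algorithm as in the theorem would find a maximum independent set in time $2^{4\delta|E|}\cdot\mathrm{poly}(p)$. This is impossible for $\delta=\delta_0/5$. ∎

## 4 FJR with Constant Utilities

Theorem 1 stores the oracle answers in the bits of one large number. With constant utilities no such number is available, so we make coalitions pass answers to one another.

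**Theorem 3.** *Finding a committee satisfying FJR is $\mathbf{FP}^{\mathbf{NP}}$-complete, even for utilities in $\{0,2,5\}$.*

As in [4], our election has $k=n$ and exactly $n$ selfish alternatives. Every committee $W$ therefore satisfies
$$\#\{\text{non-selfish alternatives in }W\}\ \le\ \#\{\text{selfish alternatives not in }W\}.\tag{1}$$

We also borrow from [4] the observation that it takes three alternatives of utility $2$ to replace one of utility $5$. From it we build a *rebate gadget*, which can free one seat only if a prescribed set of alternatives is elected in full. Rebates let large bundles behave like indivisible projects with prices of our choice.

There is one *stage* for each $j\in[q]$. Its prices are such that it breaks even only if it elects nothing or elects a maximum independent set. Stages compete for the seats of shared voters, and stages of lower rank prevail because they offer more utility.

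*Proof.* Take an instance of GreedyIndependentSet. For $r\in[D]$ let $\beta_r=10(D-r)+6$. The *level* of stage $j$ is $\beta_{\rho(j)}$. All utilities not specified below are $0$.

**Options.** Stage $j$ has an *option* $(j,v)$ for each vertex $v$ not adjacent to $j$, including $v=j$. Write $\beta(x)$ for the level of the stage of option $x$. The following pairs of options are in *conflict*:

- $(j,v)$ and $(j,v')$, if $\{v,v'\}\in E$;
- $(i,i)$ and $(j,v)$, if $\rho(i)<\rho(j)$ and $\{i,v\}\in E$.

**Guards and bundles.** Each conflict $\{x,x'\}$ has $p^3$ voters, called *guards at* $x$ and $x'$. Each guard has one selfish alternative of utility $5$. She also has her own $\beta(x)/2$ *ports* for $x$ and her own $\beta(x')/2$ ports for $x'$. Ports are alternatives of utility $2$ to her.

Let $\deg(x)$ be the number of guards at $x$. The *bundle* $P_x$ consists of all ports for $x$ and $h$ further alternatives. Bundles are pairwise disjoint. The *price* of $x$ is $\pi(x)=\deg(x)+h-1$, which is less than $|P_x|$.

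**Rebate gadgets.** A gadget of level $\beta$ on a set $P=\{c_1,\dots,c_\ell\}$ with $\ell\ge2$ has new alternatives $z_1,\dots,z_{\ell-1}$, called *connectors*, and $\ell$ *links*. A link consists of $(\beta-1)/5$ identical voters, together with equally many selfish alternatives, each of utility $5$ to all these voters. The voters of link $s$ also have utility $2$ for each of the three distinct alternatives $c_s,z_{s-1},z_s$, where $z_0=c_\ell$ and $z_\ell=c_1$.

For each option $x$, we place $|P_x|-\pi(x)$ gadgets on $P_x$. For each ordered pair $(x,x')$ of distinct options of the same stage, we place one gadget on $P_x\cup P_{x'}$. All these gadgets have level $\beta(x)$.

Finally, set $k=n$. The election has polynomial size. Let $W$ be any committee satisfying FJR.

**Step 1: Savings of a gadget.** Call a guard or link *released* if one of its selfish alternatives is not in $W$. Every guard and every link can afford all its selfish alternatives. Hence a released guard has at least three of her ports in $W$. The voters of a link get at most $6$ from non-selfish alternatives. So a released link misses exactly one selfish alternative, and its three non-selfish alternatives are all in $W$.

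The *saving* of a gadget is the number of its released links minus the number of its elected connectors. If all links are released, then $P\subseteq W$ and the saving is $1$. Otherwise, fix an unreleased link $s_0$. Assign $z_s$ to each released link $s<s_0$ and $z_{s-1}$ to each released link $s>s_0$. These are distinct elected connectors, so the saving is at most $0$.

**Step 2: The budget is tight.** Let $Y=\{x:P_x\subseteq W\}$, and let $t_j$ be the number of options of stage $j$ in $Y$. Let $\gamma$ be the number of conflicts within $Y$, and let $\sigma$ be the number of elected alternatives in bundles of options outside $Y$. By Step 1,
$$\text{total saving}\le\sum_{x\in Y}\bigl(|P_x|-\pi(x)\bigr)+\sum_jt_j(t_j-1),\tag{2}$$
$$\text{number of released guards}\le\sum_{x\in Y}\deg(x)-p^3\gamma+\sigma/3.\tag{3}$$
By (1), the two left-hand sides sum to at least $\sum_{x\in Y}|P_x|+\sigma$. Substituting the prices gives
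$$\sum_jt_j(h-t_j)+p^3\gamma+\tfrac23\sigma\le0.\tag{4}$$

The first sum exceeds $-p^3$, so $\gamma=0$. The options of each stage in $Y$ therefore form an independent set of $G$, and $t_j\le h$. All terms of (4) are now nonnegative, so $\sigma=0$ and $t_j\in\{0,h\}$ for all $j$. Moreover, (2) and (3) hold with equality.

Call stage $j$ *on* if $t_j=h$ and *off* otherwise. Equality in (3) means that every guard at an option in $Y$ is released. The bundles of an off stage are disjoint from $W$, so none of its links is released. By equality in (2), none of its connectors is elected.

It remains to show that stage $j$ is on if and only if $j\in A$. Assume inductively that this holds for all stages of smaller rank.

**Step 3: If stage $j$ is on, then $j\in A$.** The set $I=\{v:(j,v)\in Y\}$ is a maximum independent set containing no neighbor of $j$. Hence $j\in I$.

Let $i\in A$ with $\rho(i)<\rho(j)$. Stage $i$ is on, so the same argument gives $(i,i)\in Y$. Since $Y$ has no conflicts, $I$ contains no neighbor of $i$, and so $i\in I$. Thus $I$ shows that $j\in A$.

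**Step 4: If $j\in A$, then stage $j$ is on.** Suppose stage $j$ is off, and let $\beta$ be its level. Let $I$ be an independent set of size $h$ showing that $j\in A$. Then $X=\{j\}\times I$ is a conflict-free set of options.

Consider the gadgets placed for options in $X$ and for pairs of options in $X$. Let $S$ consist of their voters and all guards at options in $X$. Let $T$ consist of the bundles $P_x$ for $x\in X$, the connectors of these gadgets, and all but one of the selfish alternatives of each of their links. Each gadget contributes one alternative fewer to $T$ than it contributes voters to $S$. Therefore
$$|T|-|S|=\sum_{x\in X}\pi(x)-h(h-1)-\sum_{x\in X}\deg(x)=0.$$
So $S$ can afford $T$. Every member of $S$ has utility exactly $\beta$ for $T$.

Under $W$, the link voters in $S$ have utility $\beta-1$ by Step 2. Now consider a guard of a conflict $\{x,x'\}$ with $x\in X$. If $x'\notin Y$, her utility is at most $5<\beta$.

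If $x'\in Y$, then $x'$ is not in stage $j$. Nor can $x'$ have smaller rank: it would equal $(i,i)$ for some $i\in A$, so $i\in I$, and $I$ contains no neighbor of $i$. Hence $x'$ has larger rank. The guard is released, so her utility is $\beta(x')<\beta$.

Thus $(S,T)$ violates FJR, a contradiction. We can therefore read $A$ off from $W$, and Lemma 1 completes the proof. ∎

## 5 EJR for Committee Elections

The coalitions in Section 4 have almost no alternatives in common, so EJR requires a different construction.

**Theorem 4.** *Finding a committee satisfying EJR is $\mathbf{FP}^{\mathbf{NP}}$-complete for polynomial utilities, even if all voters who value an alternative positively give it the same utility.*

We build a circuit of *gates*. A single gate, with its filler voters and blocks of identical alternatives, follows the NP-hardness proof of Boehmer et al. [5]. The new difficulty lies in connecting gates. A shared voter whose seat a later gate does not use may keep her selfish alternative and also benefit from that gate. She may then be too satisfied to support the demand of the earlier gate. We give each connection its own *relay* gate, so that this affects only connections that are not in use.

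*Proof.* Take a linear instance of GreedyIndependentSet and let $H=\binom h2$.

**Gates.** Each gate $g$ has *input* voters, a number $d_g$, a *value* $\lambda_g$, and *blocks* of alternatives. An input may have another gate as its *source*, in which case she is also an *output* of that gate. There are three kinds of gates.

- For $j\in[q]$, the *query gate* $Q_j$ has an input $(j,v)$ for each $v\in[p]\setminus\{j\}$. Her source is $R_{vj}$ if $v<j$; otherwise she has none. The gate has a block for each pair of distinct non-adjacent vertices, and input $(j,v)$ *likes* the blocks whose pair does not contain $v$. Here $d_g=p-h$ and $\lambda_g=3(q-j)+4$.
- For $j\in[q]$, the *negation gate* $\bar Q_j$ has one input, with source $Q_j$, and $H$ blocks, all liked by her. Here $d_g=1$ and $\lambda_g=3(q-j)+3$.
- For $i<j\le q$, the *relay* $R_{ij}$ has one input, with source $\bar Q_i$, and $H$ blocks, all liked by her. Here $d_g=1$ and $\lambda_g=3(q-i)+2$.

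All values lie between $2$ and $\Lambda=3q+1$. The source of an input of $g$ always has a larger value than $g$.

A *witness* for $g$ is a set of $d_g$ inputs together with $H$ blocks that they all like. No $H$ blocks of $g$ are all liked by more than $d_g$ inputs. For query gates, this holds because $H$ distinct pairs cover at least $h$ vertices. The same count shows that the input sets of the witnesses for $Q_j$ are exactly the sets $\{(j,v):v\notin I\}$, where $I$ is an independent set of size $h$ containing $j$.

**The election.** Let $Z$ be the total number of inputs, and set
$$\Delta=Z(\Lambda+1),\qquad M=p^2\Delta+1,\qquad L=HM.$$
Every block consists of $M$ alternatives. A gate $g$ with $o_g$ outputs receives $L-d_g-o_g$ *filler* voters. The fillers and outputs of $g$ like all its blocks.

A voter has utility $\lambda_g$ for each alternative in a block of $g$ that she likes. Each filler and each input of $g$ also has one selfish alternative of utility $L\lambda_g-1$. All other utilities are $0$, and $k=n$, so (1) applies.

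Let $W$ satisfy EJR. Call a voter *released* if her selfish alternative is not in $W$. Since she can afford it, she must receive at least its utility from $W$. Let $t_g$ be the number of elected alternatives in blocks of $g$. Call $g$ *on* if $t_g\ge L$ and *off* otherwise. An input is *free* if she has no source or her source is off. A witness is free if all its inputs are.

**Step 1: The budget is tight.** A released filler of $g$ needs $\lambda_gt_g\ge L\lambda_g-1$, so $g$ is on. If $a$ gates are on, then (1) gives $\sum_gt_g\le aL+Z$. Hence $t_g\le Z$ for off gates and $t_g\le L+Z$ for on gates.

Consider a free, released input of $g$. She gets at most $\Lambda Z$ from her source. The number of elected alternatives of $g$ that she likes is therefore at least
$$L-\frac{\Lambda Z+1}{\lambda_g}\ \ge\ L-\Lambda Z\ >\ Z.$$
So $g$ is on, and she likes all but at most $\Delta$ of its elected alternatives. In particular, she likes every *heavy* block of $g$, meaning every block with more than $\Delta$ elected alternatives.

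An on gate has at least $H$ heavy blocks, since otherwise $t_g\le(H-1)M+p^2\Delta<L$. It therefore has at most $d_g$ free, released inputs.

Every released voter is thus a filler, an output, or a free input of some on gate, and each on gate accounts for at most $L$ released voters. Together with (1), this gives
$$aL\le\sum_gt_g\le\#\{\text{released voters}\}\le aL.$$
Hence $t_g=0$ for off gates and $t_g=L$ for on gates. Moreover, every on gate has exactly $d_g$ free, released inputs, and they like all its heavy blocks. We obtain:

> **(a)** Every on gate has a free witness whose inputs are all released.

**Step 2: Off gates.** We claim:

> **(b)** If an off gate has a free witness, then one of its outputs is an unreleased input of an on gate.

Suppose $g$ is a counterexample. Let $S$ consist of its fillers, its outputs, and the inputs of the witness. Let $T$ be the union of the $H$ blocks of the witness. Then $|S|=|T|=L$ and $\sum_{c\in T}\min_{i\in S}u_i(c)=L\lambda_g$.

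The fillers and the witness inputs value nothing in $W$ except their selfish alternatives, so they have utility at most $L\lambda_g-1$. Each output is an input of a gate $g'$ with $\lambda_{g'}<\lambda_g$. By assumption she is released or $g'$ is off, and in both cases her utility is at most $L\lambda_{g'}$. So $(S,T)$ violates EJR, which proves (b).

**Step 3: Decoding.** Each output of a query or negation gate is the only input of another gate. By (a), she is released whenever that other gate is on. So (a) and (b) show that a query or negation gate is on if and only if it has a free witness. In particular, $\bar Q_i$ is on if and only if $Q_i$ is off. We now show by induction on $j$ that $Q_j$ is on if and only if $j\in A$.

Suppose $Q_j$ is on, and let $I$ be the independent set of the witness given by (a). Let $i<j$ with $i\notin I$. The input $(j,i)$ is free and released, so $R_{ij}$ is off and its only output is released. By (b), $R_{ij}$ has no free witness. Hence $\bar Q_i$ is on, $Q_i$ is off, and $i\notin A$. Thus $I$ contains $j$ and $A\cap[j-1]$, so $j\in A$.

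Conversely, let $I$ show that $j\in A$, and let $i<j$ with $i\notin I$. Then $i\notin A$, so $Q_i$ is off and $\bar Q_i$ is on. By (a), $R_{ij}$ is off. Thus $I$ gives a free witness for $Q_j$, and $Q_j$ is on.

So $W$ determines $A$, and Lemma 1 completes the proof. ∎

Since GCR is in $\mathbf{FP}^{\mathbf{NP}}$, we obtain the answer to Question 1.

**Corollary 1.** *Computing the GCR outcome of an arbitrary PB instance reduces to finding an FJR committee for utilities in $\{0,2,5\}$. It also reduces to finding an EJR committee for polynomial utilities.*

## 6 The Limitations of Score-Maximizing Voting Rules

We allow a score to depend on auxiliary data, such as payments or an assignment of voters to alternatives.

**Definition 2.** A *$\kappa$-bit score* for an axiom is a polynomial-time computable function that maps an instance $\mathcal E$, an outcome $W$, and a string $z$ of polynomial length to an integer in $[0,2^{\kappa(|\mathcal E|)})$. We require that $W$ be feasible and satisfy the axiom whenever $(W,z)$ maximizes the score for $\mathcal E$.

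For example, in approval-based committee elections, a size-$k$ committee violating EJR admits a swap that raises its PAV score by at least $n/k^2$ [3]. Multiplying the PAV score by $k^2/n$ and rounding down therefore gives a score with logarithmically many bits whose maximizers among size-$k$ committees satisfy EJR.

**Lemma 3.** *If an axiom has a $\kappa$-bit score on a class of instances, then every language that reduces to satisfying the axiom on that class is decidable in polynomial time with $\kappa(|\mathcal E|)+1$ NP queries, where $\mathcal E$ is the instance produced by the reduction.*

*Proof.* Find the maximum score by binary search. Then ask whether some pair $(W,z)$ with this score makes the reduction accept. Every such $W$ satisfies the axiom, so all of them give the correct answer. ∎

Together with Theorems 3 and 4, this answers Question 3.

**Corollary 2.** *Unless $\mathbf{P}^{\mathbf{NP}}=\mathbf{P}^{\mathbf{NP}[\mathrm{polylog}]}$, there is no score with polylogarithmically many bits for FJR in committee elections with utilities in $\{0,2,5\}$, nor for EJR in committee elections with polynomial utilities.*

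Both reductions use many nearly equal utility levels. Once such levels need not be distinguished, far fewer queries suffice.

**Theorem 5.** *Fix a rational $\alpha\in(0,1)$.*

1. *On PB instances with polynomial utilities, $\alpha$-FJR has an $O(\log^2|\mathcal E|)$-bit score.*
2. *If $\alpha>5/6$, a language reduces to finding an $\alpha$-FJR committee for polynomial utilities if and only if it is in $\mathbf{P}^{\mathbf{NP}[\log^2]}$.*

*Proof.* For the first part, call $(S,T)$ a *claim* if $S$ can afford $T$ and its *value* $\min_{i\in S}u_i(T)$ is positive. A claim of value $\beta$ has *weight* $(n+1)^{\lfloor\log_{1/\alpha}\beta\rfloor}$.

Let $z$ encode a possibly empty list of claims with disjoint coalitions. If $W$ is the union of their sets of alternatives, the score of $(W,z)$ is $1$ plus their total weight. All other pairs have score $0$. Values are at most $m\,u_{\max}$, so the score has $O(\log^2|\mathcal E|)$ bits.

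A maximizer $(W,z)$ has positive score, so $W$ is feasible. Suppose $(S,T)$ violates $\alpha$-FJR. It is then a claim; let $\beta$ be its value. A listed claim whose coalition contains some $i\in S$ has value at most $u_i(W)<\alpha\beta$. Its weight is therefore at most $1/(n+1)$ times that of $(S,T)$. There are at most $n$ such claims. Replacing them by $(S,T)$ and updating $W$ raises the score, a contradiction.

For the second part, "only if" follows from the first part and Lemma 3. For "if", Lemma 1 provides an instance of GreedyIndependentSet with $D=O(\log|x|)$. Apply the construction of Theorem 3 with two changes:

- The levels are $\beta_r=6\cdot2^{D-r}$.
- A link of level $\beta$ is a single voter. She has utility $5\beta/6$ for her one selfish alternative and $\beta/3$ for each of her three other alternatives.

The size of the election and its utilities are polynomial in $|x|$.

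Let $W$ satisfy $\alpha$-FJR. A released guard needs utility at least $5\alpha>4$, and hence three ports. A released link needs utility at least $5\alpha\beta/6>2\beta/3$, and hence all three of its other alternatives. So Steps 1–3 apply unchanged.

In Step 4, $S$ can still afford $T$, and all its members have utility $\beta$ for $T$. Under $W$, the links in $S$ have utility $5\beta/6$, and the guards in $S$ have utility at most $\max\{5,\beta/2\}\le5\beta/6$. Since $5\beta/6<\alpha\beta$, this violates $\alpha$-FJR. Hence $W$ again determines $A$. ∎

## 7 Discussion

With additive utilities, the freedom to return any proportional outcome saves nothing in the worst case: up to polynomial-time reductions, every rule satisfying EJR or FJR is at least as hard to compute as GCR. For polynomial utilities, Theorem 5 traces this to the exactness of the axioms.

Our constructions leave three cases undetermined. The rebate gadget relies on the inequalities $2+2<5<2+2+2$, and we do not know whether FJR remains $\mathbf{FP}^{\mathbf{NP}}$-complete for utilities in $\{0,1,2\}$. Theorem 4 uses polynomially many distinct utilities, whereas two positive values suffice for NP-hardness [5]; we do not know whether they suffice for completeness. Finally, the constant $5/6$ in Theorem 5 comes from our gadget and may not be optimal.

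## References

1. Ai, Y., Tao, B.: Computational complexity of strong and average justified representation. arXiv:2606.29643 (2026)
2. Aziz, H., Brill, M., Conitzer, V., Elkind, E., Freeman, R., Walsh, T.: Justified representation in approval-based committee voting. Social Choice and Welfare 48(2) (2017)
3. Aziz, H., Elkind, E., Huang, S., Lackner, M., Sánchez-Fernández, L., Skowron, P.: On the complexity of extended and proportional justified representation. In: AAAI (2018)
4. Baharav, C., de Raaij, J., Totschnig, A.: The complexity of justified representation with additive utilities. arXiv:2609.02030 (2026)
5. Boehmer, N., Dong, C., Kreisel, L., Utke, M.: Approval-based multiwinner voting with candidate qualities. arXiv:2609.08830 (2026)
6. Castro, J., Seara, C.: Complexity classes between $\Theta_k^P$ and $\Delta_k^P$. RAIRO Theoretical Informatics and Applications 30(2) (1996)
7. Gupta, S., Seetharaman, S.: The existence of maximin share allocations is $\Delta_2^P$-complete. arXiv:2609.15841 (2026)
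8. Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity? Journal of Computer and System Sciences 63(4) (2001)
9. Krentel, M.W.: The complexity of optimization problems. Journal of Computer and System Sciences 36(3) (1988)
10. Neoh, T.Y., Teh, N.: Strengthening proportionality in participatory budgeting with additive utilities. arXiv:2609.08888 (2026)
11. Peters, D., Pierczyński, G., Skowron, P.: Proportional participatory budgeting with additive utilities. In: NeurIPS (2021)

## A Proof of Lemma 1

The description of the oracle answers as a lexicographic maximum is due to Krentel [9]. Trading logarithmically many adaptive queries for one round of parallel queries is also a standard device; see [6].

Fix a polynomial-time machine with an NP oracle and an input $x$. By clocking and padding, we may assume that it halts in polynomial time after exactly $D\tau$ queries, whatever answers it receives. For the first statement, take $\tau=1$ and $D$ polynomial. For the second, take $\tau=\lceil\log_2(|x|+2)\rceil$ and $D=O(\log|x|)$.

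Split a string of $D\tau$ answers into $D$ blocks, and read them as integers $a_1,\dots,a_D\in[0,2^\tau)$, with earlier answers more significant. Call the string *supported* if, when the machine is given these answers, every query answered $1$ is a yes-instance. The string $a^*$ of correct answers is supported. A lexicographically larger string first deviates from $a^*$ by answering $1$ to a no-instance, so $a^*$ is the largest supported string.

Introduce a Boolean variable $\xi_{r,s}$ for each $r\in[D]$ and $1\le s<2^\tau$. Encode a string $a$ by making $\xi_{r,s}$ true exactly when $a_r\ge s$. There are polynomially many such variables, and being the encoding of a supported string is an NP property. The Cook–Levin construction therefore gives a satisfiable 3-CNF formula whose satisfying assignments, restricted to the $\xi_{r,s}$, are exactly these encodings.

Let $G$ be the usual graph of this formula. It has two adjacent vertices for the two literals of each variable, and a triangle for the three literal occurrences of each clause. Each occurrence is also joined to the vertex of the opposite literal. Let $h$ be the number of variables plus the number of clauses.

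An independent set contains at most one vertex per variable and one per clause. The literal vertices of the independent sets of size $h$ are exactly the satisfying assignments, so $h$ is the independence number. Number the vertices so that the positive literals $\xi_{r,s}$ come first, in order of $r$. Let $q$ be their number, and give $\xi_{r,s}$ rank $r$. For $\tau=1$ this instance is linear.

We show by induction on $r$ that $\xi_{r,s}\in A$ if and only if $s\le a_r^*$. By the induction hypothesis, $\xi_{r,s}\in A$ if and only if some supported string $a$ has $a_r\ge s$ and $a_{r'}\ge a^*_{r'}$ for all $r'<r$. By maximality of $a^*$, such a string agrees with $a^*$ on the first $r-1$ blocks and has $a_r\le a_r^*$. Conversely, $a^*$ itself is such a string whenever $s\le a_r^*$.

Thus $A$ determines $a^*$, and running the machine with these answers gives its output. ∎
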